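# On the Factorial Complexity of Dempster–Shafer Synthesis and Refinement under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Valtorta and Loveland showed that it is NP-hard to set the parameters of a one-level belief tree so that it reproduces given test cases, for both Dempster–Shafer and Bayesian trees. Their hard synthesis instances with $n$ leaves can be solved by trying $2^n$ assignments. We show that the Dempster–Shafer problem is much harder than this, assuming the Strong Exponential Time Hypothesis for randomized algorithms. Up to polynomial factors, synthesis requires time $(n!)^{1-o(1)}$, and so does refinement within any fixed distance of the expert's estimates. The bound persists when the cases are known to be consistent and only a fixed fraction must be fitted, to within a tolerance given in binary. Fitting just $n^\alpha$ cases, for fixed rational $0<\alpha<1$, requires time $(n!)^{\alpha-o(1)}$. For fitting within a tolerance, a randomized algorithm attains these exponents. The corresponding task for one-level Bayesian trees takes time $2^n$, which is optimal under the same hypothesis.

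**KEYWORDS:** *knowledge base refinement, belief nets, Dempster–Shafer theory of evidence, Bayesian networks, probabilistic sum, fine-grained complexity*

## 1. INTRODUCTION

The builder of a belief network usually obtains its structure from an expert and then tunes its numbers against test cases, as was done in MUNIN (Andreassen et al. [1]). Valtorta and Loveland [2] proved that the tuning step is NP-hard even for a tree with one root and $n$ leaves. This holds whether the numbers are chosen from scratch (*synthesis*) or adjusted from estimates (*refinement*), and it holds in both the Dempster–Shafer and the Bayesian formalism.

NP-hardness does not tell us how expensive tuning is, or whether the two formalisms are equally expensive. In the reductions of [2], each leaf represents one Boolean variable, so no lower bound beyond $2^n$ can come from them. General methods for polynomial equations give an upper bound of $n^{O(n)}$. It is not evident that so simple a tree can occupy the space between these bounds. Its output is monotone in every parameter, and linear in each when the others are fixed.

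We show that a Dempster–Shafer leaf can be made to represent almost $\log_2 n$ Boolean variables. Under the Strong Exponential Time Hypothesis (SETH), this gives an essentially factorial lower bound for exact synthesis and refinement. When consistent cases are to be fitted to a prescribed number of digits, we also prove matching upper bounds. The results for that task are as follows, with polynomial factors omitted.

| Tree | Cases to be fitted | Lower bound under SETH | Upper bound |
|---|---|---|---|
| Dempster–Shafer | all, or any fixed fraction | $(n!)^{1-o(1)}$ | $n!\,2^{O(n)}$, randomized |
| Dempster–Shafer | any $n^\alpha$ of them, $0<\alpha<1$ | $(n!)^{\alpha-o(1)}$ | $(n!)^{\alpha+o(1)}$, randomized |
| Bayesian | all | $2^{(1-o(1))n}$ | $2^n$ |

Section 2 defines the problems. Section 3 contains the main construction and the lower bound for synthesis. Section 4 extends the bound to refinement, and Section 5 to approximations. Section 6 gives the matching algorithm, and Section 7 treats Bayesian trees. Section 8 discusses earlier work, including the sources of our techniques. Section 9 assesses the results.

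## 2. FORMALIZING MASS FITTING

We use the Dempster–Shafer tree (DS-tree) of [2, Figure 1]. Each of its $n$ leaves supports the root through a rule, and the $i$th rule has mass $s_i\in[0,1]$. If the evidence gives mass $c_i\in[0,1]$ to leaf $i$, the belief in the root is the probabilistic sum

$$\mathrm{Bel}_s(c)=1-\prod_{i=1}^n(1-c_is_i)$$

[2, Section 3]. Nothing else about Dempster's rule will be needed.

A *case* is a pair $(c,y)$, with inputs $c\in[0,1]^n$ and output $y\in[0,1]$. An assignment $s$ *satisfies* the case if $\mathrm{Bel}_s(c)=y$. It *fits the case within* $\theta$ if $|\mathrm{Bel}_s(c)-y|\le\theta$. Given estimates $\hat s\in[0,1]^n$ and a radius $e\in(0,1]$, an assignment is *admissible* if $|s_i-\hat s_i|\le e$ for all $i$. Synthesis is the special case $e=1$.

All numbers in an instance are rational and written in binary. The notation $O^*$ suppresses factors polynomial in the length of the instance, and $\log$ has base 2.

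We use SETH (Impagliazzo and Paturi [3]) in its randomized form: for every $\varepsilon>0$ there is a $k$ such that no bounded-error algorithm decides $k$-SAT on $N$ variables in time $O(2^{(1-\varepsilon)N})$. By the sparsification lemma [4], we may restrict the formulas to at most $CN$ clauses, where $C$ also depends only on $\varepsilon$. Our reductions are deterministic, so the deterministic form of SETH gives the same bounds for deterministic algorithms.

The reductions pass through an intermediate object. A *separable system* of degree $q$ in $\nu$ variables is a list of rational polynomials

$$E_r(z)=\sum_{i=1}^{\nu}\sum_{p=1}^{q}g_{rip}\,z_i^p-T_r,\qquad r=1,\dots,R.$$

A *solution* is a common zero in $[0,1]^\nu$. A *near-solution* is a point of $[0,1]^\nu$ at which $|E_r|<1$ for every $r$.

## 3. MASS SYNTHESIS REQUIRES FACTORIAL TIME UNDER SETH

**PROBLEM NAME** Mass Synthesis (MS).

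**PROBLEM INSTANCE** A DS-tree with $n$ leaves; $m$ cases.

**QUESTION** Does some assignment satisfy all the cases?

**THEOREM 1** *Assume SETH. For no $\varepsilon>0$ can MS be solved in time $O^*((n!)^{1-\varepsilon})$, even when $m\le n$.*

The proof has two stages. The first packs a formula into a separable system with few variables and very few equations. The second simulates that system by a DS-tree with hardly any additional leaves. Theorem 1 needs only $\alpha=1$ in the next lemma.

**LEMMA 1** *Fix $k$, $C$, and a rational $\alpha\in(0,1]$. From a $k$-CNF formula with $N$ variables and at most $CN$ clauses, for $N$ sufficiently large, one can construct in polynomial time a separable system with*

$$\nu=(1+o(1))\frac{N}{\alpha\log N},\qquad R=O(\log^2N),\qquad q=O(N^\alpha/\log^5N).$$

*The system has a solution if the formula is satisfiable, and has no near-solution otherwise.*

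**Proof** Arrange the clauses in $B=\lceil\log N\rceil^2$ blocks of $L=\lceil CN/B\rceil$ clauses each, repeating clauses if necessary. Let $p_1,\dots,p_L$ be the first $L$ primes greater than $\max(k,B)$, and let $P$ be their product. These primes are $N^{O(1)}$, so $\log P=O(N/\log N)$.

The number of true literals in a clause is an integer affine function of the truth assignment $x\in\{0,1\}^N$. Apply the Chinese remainder theorem to the coefficients of these functions. For each block $r$ we obtain an affine function $X_r(x)$, with coefficients in $\{0,\dots,P-1\}$, that is congruent modulo $p_j$ to the number of true literals in the $j$th clause of the block. We have $0\le X_r(x)\le U$, where $U=(N+1)P$. Put

$$\varphi(X)=\prod_{t=1}^k(X-t)^2,\qquad S(x)=\sum_{r=1}^B\varphi(X_r(x)).$$

Modulo $p_j$, the sum $S(x)$ is $(k!)^2$ times the number of blocks whose $j$th clause is false. Since $p_j>\max(k,B)$, the assignment $x$ is a model if and only if $P$ divides $S(x)$.

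Because $0\le S(x)\le BU^{2k}$, the quotient can be written with $N'=O(N/\log N)$ bits. Let $x'$ be a string of $N'$ new bits, and let $X_0(x')$ be the integer it represents. The formula is satisfiable if and only if $S(x)=PX_0(x')$ for some $x,x'$.

Choose an integer $\ell$ with $2^\ell=\Theta(N^\alpha/\log^5N)$. Divide the $N+N'$ bits into words of $\ell$ bits, padding the last word. Represent the value $h\in\{0,\dots,2^\ell-1\}$ of word $i$ by $z_i=h/2^\ell$. By interpolation, each bit of the word is a polynomial in $z_i$ of degree less than $2^\ell$. Substituting these polynomials turns $X_r$ into a separable polynomial $\tilde X_r(z)$, for $r=0,\dots,B$.

Introduce variables $u_1,\dots,u_B\in[0,1]$ and form the following $B+2$ separable polynomials:

$$\sum_i\prod_{h=0}^{2^\ell-1}(2^\ell z_i-h)^2, \tag{1}$$

$$\tilde X_r(z)-Uu_r\qquad(r=1,\dots,B), \tag{2}$$

$$\sum_{r=1}^B\varphi(Uu_r)-P\tilde X_0(z). \tag{3}$$

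They have $\lceil(N+N')/\ell\rceil+B$ variables and degree at most $\max(2^{\ell+1},2k)$. They can be written out in polynomial time. From their coefficients compute an integer $\lambda\ge1$, of polynomial length, that is a Lipschitz constant for all of them on the unit cube in the maximum norm. Let $\beta=(5\lambda^2)^{-2}$. The required system consists of (1)–(3) divided by $\beta$.

A model of the formula gives a solution. Conversely, suppose that (1)–(3) all have absolute value less than $\beta$ at $(z,u)$.

Among the integers $h$, the second nearest to $2^\ell z_i$ is at distance at least $1/2$, and all farther ones are at distance at least 1. By (1), $z$ is therefore within $2\sqrt\beta$ of a point $\bar z$ that encodes bits $x,x'$. Put $\bar u_r=X_r(x)/U\in[0,1]$. By (2),

$$|u_r-\bar u_r|\le\beta+2\lambda\sqrt\beta\le3\lambda\sqrt\beta. \tag{4}$$

The value of (3) at $(\bar z,\bar u)$ thus has absolute value at most $\beta+3\lambda^2\sqrt\beta<1$. This value is the integer $S(x)-PX_0(x')$. Hence it is zero, and $x$ is a model. ∎

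For the second stage, we let the inputs depend polynomially on a small number $\gamma$. As an example, if a leaf has mass $z$ and input $c=\gamma+g_2\gamma^3+g_1\gamma^4$, then the coefficient of $\gamma^4$ in $-\ln(1-cz)$ is

$$g_1z+g_2z^2+z^4/4.$$

For large $g_1,g_2$, this is a quadratic of our choice plus a comparatively small remainder. Additional leaves will absorb the remainders.

**LEMMA 2** *Given a separable system, an integer $m\ge\kappa:=2Rq$ in unary, and a rational $w\in(0,1/4]$, one can construct in polynomial time a rational $\theta>0$ and $m$ cases for a DS-tree with $\nu+\kappa+m$ leaves, with the following properties.*

*(i) The inputs of each case sum to at most $w$.*

*(ii) Every solution of the system, used as the first $\nu$ masses, extends to an assignment that satisfies all the cases.*

*(iii) If an assignment fits at least $\kappa$ cases within $\theta$, then its first $\nu$ masses form a near-solution.*

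**Proof** Let $H\ge\max(2,\nu,\sum|g_{rip}|)$ be an integer of polynomial length. Put $j_r=(R+r)q$ for $1\le r\le R$, and $\Gamma_r=(8H)^r(4H)^{\kappa^2}$ for $0\le r\le R$. For $1\le j\le\kappa$, define

$$C_j=\begin{cases}(4H)^{j^2}&\text{if }j\le\kappa/2,\\ \Gamma_r/4&\text{if }j=j_r,\\ 2H\Gamma_R&\text{otherwise.}\end{cases}$$

The tree has $\nu$ *main* leaves. The $i$th has mass $z_i$ and input $\gamma+b_i(\gamma)$, where

$$b_i(\gamma)=\sum_{r=1}^R\sum_{p=1}^q\Gamma_r\,g_{rip}\,\gamma^{\,j_r+1-p}.$$

It also has $\kappa$ *absorbing* leaves, the $j$th with mass $v_j$ and input $2C_j\gamma^j$. The remaining $m$ leaves are introduced later. Set

$$\Lambda(\gamma)=-\sum_i\ln\bigl(1-(\gamma+b_i(\gamma))z_i\bigr)-\sum_j\ln(1-2C_j\gamma^jv_j)=\sum_{j\ge1}\Lambda_j\gamma^j.$$

*The coefficients.* Each $b_i$ is divisible by $\gamma^{\kappa/2+1}$. Therefore

$$-\ln(1-\gamma z_i-b_iz_i)\equiv-\ln(1-\gamma z_i)+\frac{b_iz_i}{1-\gamma z_i}\pmod{\gamma^{\kappa+1}}.$$

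For $j\le\kappa$, this gives

$$\Lambda_j=2C_jv_j+\Biggl[\frac1j\sum_iz_i^j+\sum_{h\mid j,\ h<j}\frac hj(2C_hv_h)^{j/h}\Biggr]+\sum_{i,r}\ \sum_{\substack{1\le p\le q\\ p>j_r-j}}\Gamma_rg_{rip}z_i^{\,j-j_r+p}.$$

The bracket is at most $(4H)^{j^2}\le\Gamma_0$. This is clear for $j=1$. For $j\ge2$, every proper divisor $h$ is at most $j/2\le\kappa/2$, so the bracket is at most

$$H+j2^j(4H)^{j^2/2}\le(4H)^{j^2}.$$

The last sum in $\Lambda_j$ is empty for $j\le\kappa/2$, and it always has absolute value at most $H\Gamma_R$. For $j=j_r$, the terms with index greater than $r$ are absent. Those with index $r$ add up to $\Gamma_r(E_r(z)+T_r)$, and the rest contribute at most $H\Gamma_{r-1}$ in absolute value. Note that $\Gamma_0+H\Gamma_{r-1}\le\Gamma_r/4$.

Define

$$\tau(\gamma)=\sum_{j=1}^\kappa C_j\gamma^j+\sum_{r=1}^R\Gamma_rT_r\gamma^{j_r},\qquad \Phi=\Lambda-\tau=\sum_{j\ge1}\Phi_j\gamma^j.$$

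We have shown that, for $j\le\kappa$,

$$\Phi_j=C_j(2v_j-1)+Y_j+\begin{cases}\Gamma_rE_r(z)&\text{if }j=j_r,\\0&\text{otherwise,}\end{cases} \tag{5}$$

where $|Y_j|\le C_j$ and $Y_j$ depends only on $z,v_1,\dots,v_{j-1}$.

*The cases.* Let $A$ be the sum of the absolute values of the coefficients of $\tau$ and of all the input polynomials, rounded up. Since $|\ln(1-x)|\le2|x|$ for $|x|\le1/2$, we have $|\Phi|\le1$ on the complex disc $|\gamma|\le1/(2A)$, for every assignment. Cauchy's estimate gives $|\Phi_j|\le(2A)^j$. Put

$$\eta=\frac{w}{22\kappa(4Am^2)^{\kappa+1}},\qquad \theta=2(2Am\eta)^{\kappa+1}.$$

Both $Am\eta$ and $\theta$ are at most $w/100$, and

$$\Bigl|\sum_{j>\kappa}\Phi_j\gamma^j\Bigr|\le\theta\qquad(0\le\gamma\le m\eta). \tag{6}$$

Case $l$, for $l=1,\dots,m$, uses the inputs above with $\gamma=l\eta$. It also has a *private* leaf, with mass $t_l$, whose input is $3\theta$ in this case and 0 in the others. Its output is a rational number $y_l$ such that

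$$\tau(l\eta)+\theta\le-\ln(1-y_l)\le\tau(l\eta)+2\theta. \tag{7}$$

The main inputs and $\tau(\gamma)$ are at least $\gamma-A\gamma^2\ge0$. The inputs sum to at most $Am\eta+3\theta\le w$, and $0<y_l<w$. Thus the cases are legitimate and (i) holds. All the numbers have polynomial length and can be computed in polynomial time.

In case $l$,

$$-\ln(1-\mathrm{Bel})=\Lambda(l\eta)+\pi_l,\qquad\text{where }\pi_l=-\ln(1-3\theta t_l).$$

The range of $\pi_l$ contains $[0,3\theta]$ and is contained in $[0,6\theta]$.

*Proof of (ii).* Given a solution $z$, choose $v_j=(1-Y_j/C_j)/2\in[0,1]$ successively for $j=1,\dots,\kappa$. By (5), $\Phi_1,\dots,\Phi_\kappa$ vanish. By (6) and (7), $-\ln(1-y_l)-\Lambda(l\eta)$ lies in $[0,3\theta]$. A suitable $t_l$ therefore satisfies case $l$ exactly.

*Proof of (iii).* Suppose that case $l$ is fitted within $\theta$. Both the belief and $y_l$ are at most $1/2$, so the logarithms of their complements differ by at most $2\theta$. By (7), $|\Phi(l\eta)|\le2\theta+6\theta+2\theta$.

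By (6), the polynomial $\sum_{j\le\kappa}\Phi_j\eta^jx^j$ thus has absolute value at most $11\theta$ at $\kappa$ distinct integers in $[1,m]$. It also vanishes at 0. The Lagrange basis polynomials for these $\kappa+1$ integer nodes have coefficients of absolute value at most $(2m)^\kappa$. Consequently, for $j\le\kappa$,

$$|\Phi_j|\le11\kappa(2m)^\kappa\theta\eta^{-\kappa}\le22\kappa(4Am^2)^{\kappa+1}\eta=w<1.$$

If $|E_r(z)|\ge1$ for some $r$, then (5) gives $|\Phi_{j_r}|\ge\Gamma_r-2C_{j_r}=\Gamma_r/2>1$, a contradiction. ∎

**Proof of Theorem 1** Apply Lemma 1, and then Lemma 2 with $m=\Theta(N/\log^2N)$ and $w=1/4$. For any fixed $\alpha$, the resulting instance has

$$\kappa=O(N^\alpha/\log^3N),\qquad n=(1+o(1))\frac N{\alpha\log N},\qquad (n!)^\alpha\le2^{(1+o(1))N}. \tag{8}$$

It is a yes-instance of MS if and only if the formula is satisfiable. Take $\alpha=1$. An $O^*((n!)^{1-\varepsilon})$ algorithm would then decide the formula in time $2^{(1-\varepsilon+o(1))N}$, with the same $\varepsilon$ for all $k$ and $C$. This contradicts SETH. ∎

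## 4. MASS REFINEMENT REQUIRES FACTORIAL TIME UNDER SETH

**PROBLEM NAME** Mass Refinement (MR).

**PROBLEM INSTANCE** An instance of MS; estimates $\hat s$; a radius $e$.

**QUESTION** Does some admissible assignment satisfy all the cases?

The reduction in [2] sets all the estimates to 0. Ours works for any *prescribed* estimates, meaning any that can be computed from $n$ in time polynomial in $n$. For instance, all may equal $1/2$.

**THEOREM 2** *Assume SETH. Fix a rational $e\in(0,1]$ and prescribed estimates. For no $\varepsilon>0$ can MR be solved in time $O^*((n!)^{1-\varepsilon})$.*

**Proof** The admissible values of $s_i$ form an interval $[a_i,a_i+h_i]$ with $h_i\ge e$. Write $s_i=a_i+h_is_i'$, with $s_i'\in[0,1]$.

Carry out the construction of Section 3 with $w=e/4$. Replace each of its cases $(c',y')$ by $(c,y)$, where

$$c_i=\frac{c_i'}{h_i+a_ic_i'},\qquad Q=\prod_i(1-a_ic_i),\qquad y=1-Q(1-y').$$

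The new inputs sum to at most $1/4$, so $3/4\le Q\le1$. Since $1-c_is_i=(1-a_ic_i)(1-c_i's_i')$, we have

$$\mathrm{Bel}_s(c)-y=Q\,\bigl(\mathrm{Bel}_{s'}(c')-y'\bigr). \tag{9}$$

Thus $s$ satisfies the new cases if and only if $s'$ satisfies the old ones. The number of leaves is unchanged. ∎

## 5. APPROXIMATIONS

The next problem makes three concessions at once. The cases are guaranteed to be consistent, small errors are allowed, and the algorithm may choose which cases to fit.

**PROBLEM NAME** Mass Fitting (MF).

**PROBLEM INSTANCE** A yes-instance of MR with $m$ cases; a tolerance $\theta>0$; a quota $K\le m$.

**QUESTION** Find a rational admissible assignment that fits at least $K$ cases within $\theta$.

**THEOREM 3** *Assume SETH. Fix a rational $e\in(0,1]$, prescribed estimates, and $\varepsilon>0$.*

*(a) For each fixed rational $f\in(0,1]$, MF with $K=\lceil fm\rceil$ cannot be solved in time $O^*((n!)^{1-\varepsilon})$.*

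*(b) For each fixed rational $\alpha\in(0,1)$, MF with $K=\lceil n^\alpha\rceil$ cannot be solved in time $O^*((n!)^{\alpha-\varepsilon})$.*

**Proof** Use the construction of Theorem 2, with $\alpha=1$ in part (a) and the given $\alpha$ in part (b). We may assume $\varepsilon<\alpha$. By (8), $\kappa\le K\le m$ for large $N$.

Let $\theta$ be the number supplied by Lemma 2. Run the supposed algorithm with tolerance $\theta/2$, and stop it if it exceeds its time bound. Round each returned mass, by at most $\theta/(4n)$, to an admissible rational of polynomial length. Accept if the result fits at least $\kappa$ cases within $3\theta/4$.

If the formula is satisfiable, the instance is a legitimate instance of MF, and every correct answer is accepted. If it is unsatisfiable, (9) and Lemmas 1 and 2 show that no answer is accepted. By (8), the running time is $2^{(1-\varepsilon/\alpha+o(1))N}$, contrary to SETH. ∎

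The instances of part (a) also give the factorial bound for Noisy Mass Refinement [2, Section 7], which asks whether at least a given percentage of the cases can be satisfied exactly. The other relaxation considered in [2] allows errors in the masses themselves.

**PROBLEM NAME** Approximate Mass Synthesis (AMS).

**PROBLEM INSTANCE** A yes-instance of MS.

**QUESTION** Find an assignment that differs from some satisfying assignment by less than $1/2$ in every mass.

**THEOREM 4** *Assume SETH. For no $\varepsilon>0$ can AMS be solved in time $O^*((n!)^{1-\varepsilon})$.*

**Proof** Select a variable $x_i$ of the formula. In Lemma 1, with $\alpha=1$, add a variable $u_0$ and the polynomial $\tilde x_i(z)-u_0$, where $\tilde x_i$ interpolates the bit $x_i$. As in (4), in every near-solution $u_0$ is within $3\lambda\sqrt\beta<1$ of the value of $x_i$ in a model.

Apply Lemma 2. Add one leaf, with mass $u'$, and one case for each $a\in\{1/4,1/2\}$. This case has input $a$ at the leaves of $u_0$ and $u'$, input 0 elsewhere, and output $a$. (The device comes from [2, Theorem 1].) The two cases say that $u_0+u'=1$ and $u_0u'=0$.

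If the formula is satisfiable, then so are the cases, and in every satisfying assignment $u_0$ equals the value of $x_i$ in some model. Rounding an answer to AMS reveals such a value. For a randomized algorithm, take the majority value over $O(\log N)$ runs.

Append the corresponding unit clause and continue with the next variable. After $N$ rounds, each with a time limit, test whether the resulting truth assignment is a model. This decides satisfiability in time $2^{(1-\varepsilon+o(1))N}$. ∎

## 6. FACTORIAL TIME SUFFICES FOR MASS FITTING

We now show that the exponents in Theorem 3 cannot be raised.

**THEOREM 5** *A bounded-error randomized algorithm solves MF in time*

$$O^*\bigl(2^{O(n)}\min(n,\,K\log2K)^n\bigr).$$

*This is $O^*(n!\,2^{O(n)})$ for every $K$, and $O^*((n!)^{\alpha+o(1)})$ for $K=\lceil n^\alpha\rceil$.*

The proof uses the following lemma, which we prove afterward.

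**LEMMA 3** *Let $F$ be a rational polynomial in $n$ variables of total degree at most $d$, where $d\ge2$, given as a list of monomials of total length $L$. Given $b\ge1$, a randomized algorithm finds, with probability at least $2/3$, a rational $x\in[0,1]^n$ with $F(x)\le\min_{[0,1]^n}F+2^{-b}$. It takes time $(d+2)^n\,\mathrm{poly}(n,d,L,b)$.*

**Proof of Theorem 5** Keep any $K$ cases, and rescale the admissible intervals to $[0,1]$. The sum of the squared errors has minimum 0, degree at most $2n$, and at most $3^n$ monomials. Lemma 3 makes it at most $\theta^2$ in time $O^*(2^{O(n)}n^n)$.

Suppose now that $K\log2K<n$. Put $\ell=\lceil\log2K\rceil$, and divide the leaves into $g=\lceil n/(K\ell)\rceil$ groups of size at most $K\ell$. For each case $(c,y)$, introduce variables $p_1,\dots,p_{g-1}\in[0,1]$ for its partial products. Set $p_0=1$ and $p_g=1-y$, and form the residuals

$$p_j-p_{j-1}\prod_{i\in\text{group }j}(1-c_is_i),\qquad j=1,\dots,g.$$

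If each has absolute value at most $\theta/n$, then the case is fitted within $\theta$, because all the factors lie in $[0,1]$.

The sum of all squared residuals has minimum 0, degree at most $2K\ell+2$, fewer than $n(1+1/\ell)$ variables, and $2^{O(n)}$ monomials. Since $(2K\ell+4)^{1/\ell}=O(1)$, Lemma 3 gives the claimed time. ∎

**Proof of Lemma 3** We follow the solutions of a system of equations along a homotopy. The point is to spend only polynomial time per solution on average, even though the system may be ill-conditioned. Notation is local to this proof. "Polynomial" refers to $n,d,L,b$, and vector norms are maximum norms. The bits of random real numbers are drawn as needed.

*Step 1: Reduction to root finding.* Draw $a^0$ uniformly from $[1,2]^n$, and put $\epsilon=2^{-b}/(4n)$. Let $x^*$ minimize

$$F(x)+\epsilon\sum_i\Bigl(\frac{x_i^{d+1}}{d+1}-a^0_ix_i\Bigr)$$

on the cube. The added term lies in $[-2n\epsilon,0]$, so $F(x^*)\le\min F+2^{-b-1}$. It suffices to list complex points, one of which is within $2^{-p}$ of $x^*$, for a suitable polynomial $p$. We then project the points onto the cube and return the best.

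The point $x^*$ is in the relative interior of one of the $3^n$ faces. Its free coordinates satisfy

$$x_i^d+h_i(x)=a_i^0, \tag{10}$$

where $h$ is $\epsilon^{-1}$ times the gradient of $F$ restricted to the face. Thus $\deg h_i<d$.

Put $\omega=3^{-n-2}$. For a face of dimension $j$, we shall approximate all solutions of (10) in that face in time $d^j\,\mathrm{poly}$, with failure probability at most $2\omega$. This proves the lemma, because $\sum_j\binom nj2^{n-j}d^j=(d+2)^n$. We describe the procedure for the face of dimension $n$. The other faces are treated in the same way, and vertices are simply listed.

*Step 2: Local inversion.* For complex $x$ and $t$, let

$$G_i(x,t)=x_i^d+t\,h_i(x),\qquad J=\det G_x.$$

Let $B$ be 3 plus three times the sum of the absolute values of the coefficients of $h$. Consideration of a largest coordinate shows that

$$G(x,t)=a,\quad\|a\|\le3,\quad|t|\le3\quad\Longrightarrow\quad\|x\|\le B. \tag{11}$$

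On the region $\|x\|\le B+1$, $|t|\le3$, let $W=2^{\mathrm{poly}}\ge1$ bound the operator norm of the adjugate of $G_x$ and the Lipschitz constants of $G$, $G_x$, and $J$ in each of $x$ and $t$. For $0<\eta\le1$, write $\delta(\eta)=\eta/(10W^2)$.

Suppose $\|x_0\|\le B$, $t_0\in[0,1]$, and $|J(x_0,t_0)|\ge\eta$. Put $\delta=\delta(\eta)$. The following hold in the ball $\|x-x_0\|\le\delta$.

- **(A)** $\|G(x,t_0)-G(x_0,t_0)\|\ge\delta\|x-x_0\|$.
- **(B)** If $|t-t_0|\le\delta^2$ and $\|a-G(x_0,t_0)\|\le\delta^2$, then $G(x,t)=a$ has exactly one solution in the ball. It is holomorphic in $t$. Given any rational point $\tilde x$ of the ball, it can be computed in time that is polynomial also in $\log(1/\eta)$ and the number of bits required.

Indeed, $A=G_x(\tilde x,t_0)^{-1}$ has norm at most $10W/(9\eta)=1/(9W\delta)$. The map $x\mapsto x-A(G(x,t)-a)$ therefore has Lipschitz constant at most $1/3$ on the ball, and it moves $x_0$ by at most $2\delta/9$. Iterating it, with rounding, gives (B). The same Lipschitz bound at $t=t_0$ gives (A).

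We also need some standard algebra. For every $t\in\mathbb C$, the polynomials $G_i-a_i$ form a Gröbner basis with leading monomials $x_i^d$. Their quotient ring has as a basis the $D=d^n$ monomials with all exponents less than $d$. In this basis, the matrix of multiplication by a polynomial $f$ has entries polynomial in $t$. Its eigenvalues are the values of $f$ at the solutions, counted with multiplicity (Cox et al. [5, Chapter 4]).

Hence there are $D$ solutions with multiplicity, their multiset varies continuously with $t$, and the sum of $f$ over them is a polynomial in $t$. A solution has multiplicity one exactly when $J\ne0$ there.

*Step 3: Avoiding singularities.* The set of $x\in[0,1]^n$ with $|J(x,1)|<\omega$ has an image of volume at most $\omega$ under $G(\cdot,1)$. So, except with probability $\omega$, every solution of (10) in the cube has $|J|\ge\omega$.

Put $\sigma=2^{-p-1}\delta(\omega)^2$. Obtain $a$ from $a^0$ by adding independent uniform numbers from $[0,\sigma/2]$ to the real and imaginary parts of every coordinate. Then $1\le|a_i|\le3$. By (B) and (A), every solution of (10) in the cube is within $2^{-p-1}$ of a solution of $G(x,1)=a$.

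We claim that, for a suitable $\eta=2^{-\mathrm{poly}}\le1/2$ and except with further probability $\omega$,

$$G(x,t)=a,\quad t\in[0,1]\quad\Longrightarrow\quad|J(x,t)|>\eta. \tag{12}$$

From now on $\delta=\delta(\eta)$. At $t=0$ every solution has $|J|\ge1$. If (12) fails, continuity gives a solution with $|J|=\eta$ at the first time of failure. By (B), there is then a solution with $|J|\le\eta+2W\delta\le2\eta$ at a point $t'$ of a fixed grid of spacing at most $\delta^2$ in $[0,1]$.

Fix such a $t'$. On each complex line in direction $(1,\dots,1)$, the function $J(\cdot,t')$ is a polynomial of degree $n(d-1)$ with leading coefficient $d^n$. On that line, the set where $|J|\le2\eta$ is covered by $nd$ discs of radius $(2\eta)^{1/(nd)}$. By Fubini's theorem,

$$\mathrm{vol}\{x:\|x\|\le B,\ |J(x,t')|\le2\eta\}\le2^{\mathrm{poly}}\,\eta^{2/(nd)}.$$

The real Jacobian of $G(\cdot,t')$ is $|J|^2$, so the image of this set has at most $4\eta^2$ times its volume. The grid has $O(W^4\eta^{-2})$ points, and the density of $a$ is at most $(2/\sigma)^{2n}$. Thus (12) fails with probability at most $2^{\mathrm{poly}}\eta^{2/(nd)}$, where the first factor does not depend on $\eta$. This proves the claim.

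*Step 4: Most solution paths are far from their singularities.* Assume (12). The solutions form $D$ disjoint analytic paths $x^{(k)}(t)$, for $0\le t\le1$. Let $\rho_k(t)$ be the radius of convergence of the Taylor series of $x^{(k)}$ at $t$. By (B), $\rho_k(t)\ge\delta^2$. We show that

$$\sum_{k=1}^D\int_0^1\frac{dt}{\rho_k(t)}=O\bigl(ndD\log(1/\delta)\bigr). \tag{13}$$

For $t\in\mathbb C$, let $V(t)$ be the matrix whose rows are the values of the $D$ basis monomials at the $D$ solutions. The entries of $V^{\mathsf T}V$ are sums over the solutions, so they and $\Delta=\det(V^{\mathsf T}V)$ are polynomials in $t$. We have $\Delta(0)\ne0$, because $V(0)$ is a tensor product of nonsingular Vandermonde matrices. The argument for (11) shows that the solutions are $O(|t|)$ for large $t$. Hence $\deg\Delta\le2ndD$.

Suppose there are only $D-c$ distinct solutions at $t=\tau$. Then $V^{\mathsf T}V$ has rank at most $D-c$ there, so $\Delta$ vanishes to order at least $c$. The multiple solutions at $\tau$ have total multiplicity at most $2c\le2\,\mathrm{ord}_\tau\Delta$.

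Fix $t\in[0,1]$. Charge each $k$ with finite $\rho_k(t)$ to a point $\tau$ on its circle of convergence through which its series cannot be continued. Inside the disc the series solves $G=a$, so it is bounded. Its set of limit values at $\tau$ is connected and consists of solutions, so it is a single solution $\xi$. This solution is multiple, since otherwise the implicit function theorem would continue the series.

The series charged to the same $\tau$ are distinct holomorphic functions on the same disc. They therefore take pairwise distinct values at points arbitrarily near $\tau$. By continuity of the solution multiset, the number that tend to $\xi$ is at most the multiplicity of $\xi$. So at most $2\,\mathrm{ord}_\tau\Delta$ indices are charged to $\tau$, and

$$\sum_k\frac1{\rho_k(t)}\le\sum_{\Delta(\tau)=0}\frac{2\,\mathrm{ord}_\tau\Delta}{\max(|t-\tau|,\delta^2)}.$$

Integration gives (13).

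*Step 5: Following the paths.* The starting points are known, since $x_i^d=a_i$ at $t=0$. Consider one path $x(t)$, and let $\bar\rho(t)$ be the smaller of 2 and its radius of convergence. Suppose that we have a point within $\delta$ of $x(t)$.

By (B), we can evaluate $x$ to any precision on the circle of radius $\delta^2/2$ about $t$. A discrete Fourier transform on $S>j$ points of this circle gives the $j$th Taylor coefficient with error at most $2B\delta^{-2j}2^{-S}$, apart from rounding. Polynomially many coefficients can therefore be found to polynomially many bits in polynomial time.

Choose a polynomially bounded $M$ such that $\zeta=B2^{-M}$ satisfies $2(dM+1)W\zeta\le\delta^2/8$. Try the step sizes $r=1,1/2,1/4,\dots$ in turn. For each, compute a polynomial $P(\lambda)$ of degree at most $M$ that is within $\zeta$, on $|\lambda|\le1$, of the degree-$M$ Taylor polynomial of $x(t+r\lambda)$. Compute, with error at most $\delta^2/8$, the sum of the norms of the coefficients of

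$$G(P(\lambda),t+r\lambda)-a. \tag{14}$$

Accept the first $r$ for which the result is at most $\delta^2/4$, and advance to $\min(1,t+r)$.

An accepted step stays on the path. For real $\lambda$ within the step, (14) has norm less than $\delta^2/2$. By (A), whenever $P(\lambda)$ is within $\delta$ of $x(t+r\lambda)$, it is within $\delta/2$. It is within $\delta$ at $\lambda=0$, so by continuity it remains within $\delta/2$ throughout. We round the endpoint and continue.

Every $r\le\bar\rho(t)/2$ passes the test. By (11) and Cauchy's estimate, $P$ is then within $2\zeta$ of $x(t+r\lambda)$ on the complex unit disc. So (14) is bounded there by $2W\zeta$, and so is each of its at most $dM+1$ coefficients.

The accepted step size is therefore at least $\bar\rho(t)/4$. The function $\bar\rho$ is 1-Lipschitz, so each step but the last contributes at least $1/5$ to $\int dt/\bar\rho$. By (13), all the paths together take $D\cdot\mathrm{poly}$ steps, each of polynomial cost. At $t=1$ we refine the endpoints by (B). The computation is stopped if it exceeds this time bound, which can happen only on the exceptional events of Step 3. ∎

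## 7. LIKELIHOOD FITTING TAKES ONLY EXPONENTIAL TIME

For comparison, consider the one-level Bayesian tree (Ba-tree) of [2, Sections 5 and 6]. Each leaf has two likelihood ratios, one for each outcome. Either both equal 1, or one lies in $[0,1)$ and the other exceeds 1 [2, Lemma 1]. A case specifies the outcomes at some leaves and a belief $y\in[0,1)$. The posterior odds are the prior odds $o>0$ times the likelihood ratios of the specified outcomes.

**PROBLEM NAME** Likelihood Fitting (LF).

**PROBLEM INSTANCE** A Ba-tree with $n$ leaves and prior odds $o$; cases that can all be satisfied simultaneously; a tolerance $\theta>0$.

**QUESTION** Find likelihood ratios that fit every belief within $\theta$. Nonzero ratios are reported by their natural logarithms.

**THEOREM 6** *LF can be solved in time $O^*(2^n)$. Under SETH, it cannot be solved in time $O^*(2^{(1-\varepsilon)n})$ for any $\varepsilon>0$.*

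**Proof** Try all $2^n$ ways of designating one ratio at each leaf as low and the other as high. Set to 0 every low ratio that occurs in no case with $y>0$. Discard the designation unless every case with $y=0$ now contains a zero.

For the logarithms of the remaining ratios, solve the following linear program. Low logarithms are nonpositive and high ones are nonnegative. For each case with $y>0$, the relevant logarithms must sum to within $\theta$ of a rational number, chosen within $\theta$ of $\ln\bigl(y/(o(1-y))\bigr)$.

A designation that agrees with an exact solution is not discarded, and its program is feasible. Given any feasible point, decrease the low logarithms and increase the high ones by $\theta/n$. The resulting ratios are legitimate. The log-odds err by at most $3\theta$, so the beliefs err by at most $3\theta/4$.

The lower bound follows from the reduction of [2, Theorem 3], applied to $k$-SAT with $o=1$. There is one leaf for each variable, and its two ratios stand for the two literals. Each nontautological clause becomes a case with belief 0. A model gives an exact solution, in which true literals have ratio 0 and false ones have ratio 2. Conversely, if all cases are fitted within $1/3$, then each clause has a literal with ratio less than 1. No two such literals are complementary, so they extend to a model. ∎

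## 8. RELATED WORK

The closest work is that of Valtorta and Loveland [2], who introduced MS, MR, and AMS. Valtorta [6] obtained corresponding NP-hardness results for rule bases with confidence factors. We know of no earlier superexponential lower bound for these problems. Cooper's hardness result [7] concerns inference, which is easy in the trees considered here.

Lower bounds of the form $2^{\Omega(n\log n)}$ are known for several discrete problems under the Exponential Time Hypothesis; see Lokshtanov et al. [8] and Cygan et al. [9]. Such bounds leave the constant in the exponent unspecified, whereas Theorems 3 and 5 determine it for MF. Packing many Boolean variables into one variable with a larger domain is a standard device, used for example by Pătraşcu and Williams [10].

The compression of many clauses into a few large integers in Lemma 1 adapts Williams's dimension reduction for orthogonal vectors [11], in the Chinese remainder form used by Chen [12]. The ingredient particular to belief networks is Lemma 2. It realizes polynomials of nearly linear degree with one main leaf per variable, and it makes any $\kappa$ cases sufficient to enforce the system.

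The decision procedure of Renegar [13], applied to the sum of squared errors, solves MS and MR exactly in time $O^*(n^{O(n)})$. Algebraic solvers that are quadratic in the number of solutions (see van der Hoeven and Lecerf [14]) would not match our lower bound.

Lemma 3 instead uses homotopy continuation, whose complexity is surveyed by Beltrán and Shub [15]. Choosing steps according to the distance to the nearest singularity appears in the work of Telen et al. [16], and certifying steps through polynomial predictors appears in that of Guillemot and Lairez [17]. We have included a full proof because we need a bound on the total work that is polynomial in the number of output bits.

## 9. CONCLUSION

Dempster–Shafer and Bayesian trees look alike when compared by NP-hardness. Under SETH they are far apart: fitting consistent cases to a prescribed precision takes time $(n!)^{1\pm o(1)}$ for a one-level Dempster–Shafer tree and $2^{(1\pm o(1))n}$ for a one-level Bayesian tree. In the Dempster–Shafer tree, neither estimates of fixed accuracy nor permission to discard 99% of the cases lowers the exponent. It falls to $\alpha$ when the number of cases to be fitted falls to $n^\alpha$.

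Two limitations should be kept in mind. First, our hard instances use numbers with polynomially many digits and an exponentially small tolerance. They do not settle the cost of fitting to a few decimal places. Second, the matching algorithm fits cases within a tolerance. For the exact decision problems MS and MR, the exponent of $n!$ is at least 1 under SETH and at most a constant, and we have not determined its value.
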